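# The Price of Hiding an Edit in Private Frequent-Substring Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ users each hold a string of length at most $\ell$, and we wish to publish how many users hold each substring. When differential privacy must hide a user's entire string, the optimal error is known to be $\tilde\Theta(\ell/\varepsilon)$ under pure privacy and $\tilde\Theta(\sqrt\ell/\varepsilon)$ under approximate privacy. We determine the error when it must hide only $d$ edits to one string, such as a genetic variant or a short phrase. The answers are $\tilde\Theta(d^{3/4}\ell^{1/4}/\varepsilon)$ and $\tilde\Theta((d\ell)^{1/4}/\varepsilon)$, respectively. In particular, hiding a single letter costs $\ell^{1/4}$ under either definition.

Our algorithms run in polynomial time. They rest on (i) a representation of the substrings of a string by planar staircases, and (ii) a log-concave mechanism whose error is governed by the Gaussian width of the changes available to the actual dataset. The same method improves the whole-string bounds for compressible data, replacing $\ell$ by the Lempel–Ziv size.

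## 1 Introduction

Auto-completion, route planning and genomic analysis all depend on knowing which substrings many people share. The underlying strings are personal, but the sensitive part is often small: one address in a message history, one stop on a journey, or one variant in a genome.

Differential privacy lets a curator release the shared patterns while concealing such details. Bernardini, Bille, Gørtz and Steiner [BBGS25] determined the optimal error, up to logarithmic factors, when the guarantee covers a user's whole string. Guo, Holland and Wu [GHW26] then brought the cost of pure-private mining down to near-linear time. In these results the error grows as $\ell$ or $\sqrt\ell$.

Guo et al. motivate their work by rare phrases and individual genetic variants, both of which occupy only a few letters. It is natural to hope that protecting a few letters is much cheaper than protecting $\ell$ of them.

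If frequency counts occurrences, as in [GHW26], the worst-case error remains linear. Changing the middle letter of $\mathtt a^\ell$ destroys about $\ell/2$ occurrences of $\mathtt a^{\lceil \ell/2\rceil}$. This obstacle comes from one user repeating a pattern. It disappears if each user is counted once, which is the *document count* of [BBGS25]. We therefore ask:

> ***Research Question:** How accurately can we publish the number of users holding each substring, if privacy must hide only $d$ edits to one user's string?*

**Our Contributions.** We settle the question for every $d$, up to logarithmic factors.

**Theorem 1.1 (Informal version of Theorems 4.1 and 6.1).** *Let $1\le d\le\ell$. There are polynomial-time algorithms that hide any $d$ edits to one string and estimate the frequencies of all substrings with additive error*
$$\tilde O\big(d^{3/4}\ell^{1/4}/\varepsilon\big)\ \text{ under }\varepsilon\text{-DP},\qquad \tilde O\big((d\ell)^{1/4}/\varepsilon\big)\ \text{ under }(\varepsilon,\delta)\text{-DP}.$$
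*For $\varepsilon$ below an absolute constant, $n\ge2\sqrt{d\ell}/\varepsilon$ and $\delta\ll1/n$, both bounds are optimal up to logarithmic factors. This holds even over a binary alphabet, and even if frequencies need only be compared with one threshold.*

| Reference | Change that is hidden | $\varepsilon$-DP | $(\varepsilon,\delta)$-DP |
|---|---|---|---|
| [BBGS25] | whole string | $\tilde\Theta(\ell)$ | $\tilde\Theta(\sqrt\ell)$ |
| [GHW26], counting occurrences | whole string | $\tilde O(\ell)$ | – |
| Theorems 4.1, 6.1 | one edit | $\tilde\Theta(\ell^{1/4})$ | $\tilde\Theta(\ell^{1/4})$ |
| Theorems 4.1, 6.1 | $d$ edits | $\tilde\Theta(d^{3/4}\ell^{1/4})$ | $\tilde\Theta((d\ell)^{1/4})$ |
| Corollary 5.5 | whole string of $z$ LZ77 phrases | $\tilde\Theta(z)$ | $\tilde\Theta(\sqrt z)$ |

*Table 1: Additive error, omitting the factor $1/\varepsilon$.*

To our knowledge, the best previous bounds for $d<\ell$ were those inherited from $d=\ell$. Pure and approximate privacy differ by a factor $\sqrt d$, so for one edit they agree.

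We also show that listing common substrings is far cheaper than counting their holders. One can list every substring held by $\tilde O(d/\varepsilon)$ or more users, without listing any absent string (Corollary 5.6).

These gains have a cost. Our running time is a large polynomial, and at $d=\ell$ our logarithmic factors are worse than those of earlier work. Appendix B discusses further related work.

**Algorithm Overview.** Consider patterns of length about $h$. We mark $\tilde O(\ell/h)$ *anchors* in each string, so that every pattern it contains has an occurrence split at an anchor. Each anchor becomes a few points in grids of side $O(h)$. A user holds a pattern exactly when one of the user's points dominates a query point.

The region dominated by a user's points is a staircase. Making $d$ edits changes $\tilde O(d)$ points, each of which can expose $O(h)$ corners. On the other hand, the user has only $\tilde O(\ell/h)$ corners in total. Hence at most $\tilde O(\min\{dh,\ell/h\})\le\tilde O(\sqrt{d\ell})$ corners change, and Gaussian noise gives error $\tilde O((d\ell)^{1/4}/\varepsilon)$.

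Laplace noise would give $\tilde O(\sqrt{d\ell}/\varepsilon)$. To do better under pure privacy, we use the fact that any one dataset has only $e^{\tilde O(d)}$ neighbors. We sample from an envelope of Gaussians centered at nearby datasets, and control its mass by an inequality from convex geometry.

**Organization.** Sections 2 and 3 give the definitions and tools. Section 4 describes the algorithm, and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Problem Setup

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$, and let $\log$ have base two. A dataset is a tuple $D=(S_1,\dots,S_n)$ of nonempty strings of length at most $\ell$ over an alphabet $\Sigma$. The *frequency* of a nonempty pattern $P$ is
$$f_D(P)=|\{i: P\text{ is a substring of }S_i\}|.$$
Throughout, $\varepsilon\in(0,1)$, $\beta\in(0,1/2]$ and $N=n\ell|\Sigma|/\beta$. The notation $\tilde O$ hides polynomial factors in $\log N$ and $\log(2/\delta)$. Norms are Euclidean. Arithmetic operations and draws from standard continuous distributions have unit cost.

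### 2.2 Privacy Guarantee

An *edit* inserts, deletes or substitutes one letter. Two datasets are *$d$-neighbors* if they differ in one user's string, and the two versions of that string are at most $d$ edits apart.

**Definition 2.1** ([DMNS06; DR14]). An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP for $d$ edits* if
$$\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all $d$-neighbors $D,D'$ and all events $E$. When $\delta=0$, it is *$\varepsilon$-DP for $d$ edits*.

The case $d=\ell$ is the privacy guarantee of [BBGS25; GHW26].

### 2.3 Differentially Private Frequent Substring Mining

A table $\tilde f$ has *error $\alpha$* if $|\tilde f(P)-f_D(P)|\le\alpha$ for every $P$. Patterns missing from the table have value zero. For mining, we use the Inclusion-Exclusion Criterion of [GHW26].

**Definition 2.2.** A set of patterns is a *$(\tau^\top,\tau^\bot)$-IE set* if it contains every $P$ with $f_D(P)\ge\tau^\top$ and no $P$ with $f_D(P)\le\tau^\bot$.

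A table with error $\alpha>0$ yields a $(\tau+3\alpha,\tau)$-IE set for every $\tau\ge0$, namely $\{P:\tilde f(P)>\tau+\alpha\}$. We prove upper bounds for tables and lower bounds for IE sets.

## 3 Preliminaries

### 3.1 Privacy

We use post-processing, group privacy, basic adaptive composition and the Laplace mechanism in their standard forms [DR14], together with the following.

**Lemma 3.1 (Gaussian mechanism [DR14]).** *Let $\varepsilon,\delta\in(0,1)$. If a vector changes by at most $\Delta$ in norm between neighbors, then adding independent Gaussian noise of standard deviation $2\Delta\sqrt{\ln(2/\delta)}/\varepsilon$ to each coordinate is $(\varepsilon,\delta)$-DP.*

### 3.2 Periods and Heavy-Light Decomposition

A string $Z$ has *period* $p\in[|Z|]$ if $Z[i]=Z[i+p]$ whenever both sides are defined.

**Lemma 3.2 ([FW65]).** *If $Z$ has periods $p,p'$ with $p+p'\le|Z|$, then it has period $\gcd(p,p')$.*

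**Lemma 3.3 ([ST83]).** *The nodes of a rooted tree with at most $M$ nodes can be partitioned, in linear time, into downward* heavy paths *such that every path from the root meets at most $\lfloor\log M\rfloor+1$ of them, each in an initial segment.*

### 3.3 Convexity

**Lemma 3.4 (Wills functional inequality [McM91; Vit96]).** *For a nonempty compact $T\subset\mathbb R^\nu$ and a standard Gaussian vector $\xi$,*
$$\mathbb E\max_{v\in T}\exp\big(\langle\xi,v\rangle-\|v\|^2/2\big)\le\exp\Big(\mathbb E\max_{v\in T}\langle\xi,v\rangle\Big).$$

**Lemma 3.5 (Log-concave sampling [AK91; BST14]).** *Let $H$ be convex and $\kappa$-Lipschitz on a cube in $\mathbb R^\nu$ of side $R$, and let $\eta\in(0,1)$. One can sample from a law that is within a factor $e^{\pm\eta}$, on every event, of the law with density proportional to $e^{-H}$ on the cube. The sampler uses $\mathrm{poly}(\nu,\kappa R,1/\eta)$ operations and evaluations of $H$ at points of a grid.*

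## 4 Algorithm

**Theorem 4.1.** *Let $1\le d\le\ell$. There are algorithms running in time $\mathrm{poly}(n,\ell,|\Sigma|,1/\varepsilon,\log(1/\beta))$ with the following guarantees.*

1. *The first is $\varepsilon$-DP for $d$ edits. With probability at least $1-\beta$, it outputs a table with error $O(\varepsilon^{-1}d^{3/4}\ell^{1/4}\log^8N)$.*
2. *The second is $(\varepsilon,\delta)$-DP for $d$ edits, for a given $\delta\in(0,1)$. With probability at least $1-\beta$, it outputs a table with error $O(\varepsilon^{-1}(d\ell)^{1/4}\log^6N\sqrt{\log(2/\delta)})$.*

### 4.1 Prior Techniques

The algorithms of [BBGS25; GHW26] grow candidates over doubling lengths, place them in tries, and add noise along heavy paths. Their sensitivity bounds charge each of a user's $\ell$ suffixes separately. An edit in the middle of a string alters about $\ell/2$ suffixes, so this accounting gains nothing from small $d$.

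We keep the doubling and the heavy paths. However, we read a pattern in both directions from an anchor, so that all patterns of similar length crossing an edit are handled by a few anchors.

### 4.2 Overview

There are $J=\lfloor\log(\ell+1)\rfloor$ phases, indexed by $h=1,2,4,\dots,2^{J-1}$. Phase $h$ treats the patterns with lengths in $[2h-1,4h-2]$, up to length $\ell$. Set
$$\varepsilon_0=\frac1{\lceil J/\varepsilon\rceil},\qquad \lambda=12\Big\lceil\log\frac{8Jn\ell^2}\beta\Big\rceil,\qquad M=\ell(n\ell^2+|\Sigma|+1)^3+1,\qquad \gamma=\lfloor\log M\rfloor+1.$$
Each of $J,\lambda,\gamma$ is $O(\log N)$.

#### 4.2.1 Preprocessing

A *gram* is a string of length $h$. Fix a linear order on grams. Let $Z$ be the gram starting at position $i$ of a string $S$, and let $p$ be its smallest period. We call $i$:

- *selected* if $Z$ is a smallest gram in some window of $h$ consecutive gram positions of $S$ containing $i$;
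- *extremal* if $Z$ fails to occur at one or more of $i-2p$, $i-p$ and $i+p$;
- a *pre-anchor* if it is selected and extremal;
- an *anchor* if it is a pre-anchor and $[i-h+1,i]$ contains at most $\lambda$ pre-anchors.

Pad $S$ on both sides with a special symbol. The *context* of $i$ is the pair $(S[i-4h\,..\,i-1],\ S[i\,..\,i+4h-1])$. Let $\mathrm{Ctx}(S)$ be the set of contexts of anchors.

**Lemma 4.2 (Anchors).**

*(a) For every order, $|\mathrm{Ctx}(S)|\le2\lambda\ell/h$ whenever $|S|\le\ell$. One edit changes $\mathrm{Ctx}(S)$ by at most $16\lambda$ elements.*

*(b) For a fixed dataset and a uniformly random order, every pre-anchor is an anchor with probability at least $1-\beta/(2J)$.*

*(c) Each pattern $P$ of the phase has a split $P=P^{\leftarrow}P^{\rightarrow}$, computable in polynomial time from $P$ and the order of its grams, with the following property. In the leftmost occurrence of $P$ in any string, $P^{\rightarrow}$ starts at a pre-anchor.*

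The proof is deferred to Appendix A.

#### 4.2.2 From Substrings to Staircases

Let $\mathcal Q$ be a public set of candidates for the phase, with $\ell|\mathcal Q|<M$. Build one trie on the reversed strings $P^{\leftarrow}$ and another on the strings $P^{\rightarrow}$, for $P\in\mathcal Q$. Each has at most $M$ nodes. Decompose both into heavy paths.

A *sheet* is a pair $c=(\pi,\pi')$ of heavy paths, one from each trie. With $m=4h$, a *point* is a triple $(c,a,b)$ with $a,b\in[m]$. Let $\mathcal U$ be the set of all points, so $|\mathcal U|\le M^2m^2$. A point *dominates* another if they share a sheet and both of its coordinates are at least as large.

Given a context, read its left part backwards in the first trie and its right part forwards in the second, each as far as possible. If these walks visit $a\ge1$ nodes of $\pi$ and $b\ge1$ nodes of $\pi'$, the context produces the point $((\pi,\pi'),a,b)$. Let $A(S)$ be the set of points produced by $\mathrm{Ctx}(S)$.

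A candidate $P$ has a *query point* $q(P)=((\pi,\pi'),a,b)$. Here the reverse of $P^{\leftarrow}$ is the $a$-th node of $\pi$, and $P^{\rightarrow}$ is the $b$-th node of $\pi'$.

**Lemma 4.3.** *Set $K=2\lambda\gamma^2\ell/h$ and $s=16\lambda\gamma^2d$. For every order, $|A(S)|\le K$, and $|A(S)\triangle A(S')|\le s$ whenever $S,S'$ are at most $d$ edits apart. If every pre-anchor of $S$ is an anchor, then a candidate $P$ occurs in $S$ if and only if some point of $A(S)$ dominates $q(P)$.*

*Proof.* By Lemma 3.3, a context produces at most $\gamma^2$ points. Lemma 4.2(a) then gives both size bounds.

A context produces a point dominating $q(P)$ exactly when its left part ends with $P^{\leftarrow}$ and its right part begins with $P^{\rightarrow}$. Such a context witnesses an occurrence of $P$. Conversely, if $P$ occurs, Lemma 4.2(c) supplies such a context. ∎

For any $B\subseteq\mathcal U$, let $U_B(c,a,b)$ be $1$ if a point of $B$ dominates $(c,a,b)$, and $0$ otherwise. In particular, it is $0$ if $a>m$ or $b>m$. For each sheet $c$ and dyadic intervals $I=[a,a')$ and $I'=[b,b')$ of $[m]$, define
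$$\Phi(B)_{c,I,I'}=U_B(c,a,b)-U_B(c,a',b)-U_B(c,a,b')+U_B(c,a',b').$$
This gives a vector $\Phi(B)\in\mathbb R^\nu$ with $\nu\le4M^2m^2$. Set
$$L=\log m+1,\qquad \rho(A,B)=\big\lceil|A\triangle B|/s\big\rceil,\qquad \Delta^2=4L^2\min\{2ms,\ 2K+s\}.$$
The function $\rho$ is a metric.

**Lemma 4.4 (Embedding).**

*(a) For each point $q$ there is a $0/1$ vector $u_q$ with at most $L^2$ ones such that $\langle u_q,\Phi(B)\rangle=U_B(q)$ for all $B$.*

*(b) The entries of $\Phi(B)$ lie in $\{-1,0,1\}$.*

*(c) If $|A|\le K$, then $\|\Phi(B)-\Phi(A)\|^2\le\rho(A,B)\,\Delta^2$ for every $B\subseteq\mathcal U$.*

*Proof.* (a) For $q=(c,a,b)$, partition each of $[a,m]$ and $[b,m]$ into at most $L$ dyadic intervals. The sum over the resulting boxes telescopes to $U_B(q)$.

(b) Since $U_B$ is non-increasing in $a$, each entry is a difference of two numbers in $\{0,1\}$.

(c) Let $B_c$ be the part of $B$ on sheet $c$. List its maximal points as $(a_1,b_1),\dots,(a_j,b_j)$ with $a_1<\dots<a_j$. Then $j\le\min\{m,|B_c|\}$.

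The entries of $\Phi(B)$ at single cells are $+1$ at these points, $-1$ at the inner corners $(a_t,b_{t+1})$, and zero elsewhere. The entry of a box is the sum over its cells, and each cell lies in $L^2$ boxes. By (b), sheet $c$ contributes at most $2L^2\min\{m,|B_c|\}$ to $\|\Phi(B)\|^2$.

Let $r=|A\triangle B|\le\rho(A,B)s$. At most $r$ sheets differ. Applying $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ on each of them gives
$$\|\Phi(B)-\Phi(A)\|^2\le4L^2\min\{2mr,\ |A|+|B|\}\le4L^2\min\{2mr,\ 2K+r\}\le\rho(A,B)\Delta^2.\qquad∎$$

Because $mK=8\lambda\gamma^2\ell$, the scale $h$ cancels:
$$\Delta^2\le4L^2\big(s+2\sqrt{msK}\big)=O\big(\sqrt{d\ell}\,\log^5N\big).\tag{1}$$

#### 4.2.3 Frequent Substring Mining

The threshold $\alpha$ below is specified in Section 4.3.

**Algorithm 1.** For $h=1,2,4,\dots,2^{J-1}$:

1. If $h=1$, let $\mathcal Q$ contain all patterns of the phase. Otherwise, let it contain the patterns of the phase that are concatenations of at most three previously reported patterns. Skip the phase if $\mathcal Q$ is empty.
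2. Draw a uniformly random order on grams. Build the tries and the sets $A_i=A(S_i)$.
3. Compute a private estimate $\tilde F$ of $F=\sum_i\Phi(A_i)$.
4. For each $P\in\mathcal Q$, report $P$ with the value $\langle u_{q(P)},\tilde F\rangle$ if this value exceeds $\alpha$.
5. If more than $n\ell^2$ patterns have been reported in total, stop and return the empty table.

After the last phase, return the reported patterns and their values. Step 5 ensures that $\ell|\mathcal Q|<M$ in every execution.

### 4.3 Computing Noisy Frequency Counts

For approximate privacy, Step 3 adds Gaussian noise with $\sigma=2\Delta\sqrt{\ln(2J/\delta)}/\varepsilon_0$. Put $\alpha_h=\sigma L\sqrt{2\ln(4JM/\beta)}$.

For pure privacy, define the cost of moving the sum to $x\in\mathbb R^\nu$ by
$$C(x)=\min\Big\{\sum_{i}\mathbb E\,\rho(A_i,B_i)\ :\ \sum_i\mathbb E\,\Phi(B_i)=x\Big\}.$$
The minimum ranges over random subsets $B_1,\dots,B_n$ of $\mathcal U$, and is $+\infty$ if none qualify. These sets need not come from strings, which is what makes $C$ computable. The function $C$ is convex, satisfies $C(F)=0$, and is finite on a compact set that does not depend on the sets $A_i$. Set
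$$\Lambda=s\ln(M^2m^2+1)+\ln n+1,\qquad \sigma=\big\lceil48\Delta\sqrt\Lambda/\varepsilon_0\big\rceil,\qquad R=\lceil n+\sigma\ln(14\nu)\rceil,$$
$$H(y)=\min_x\Big\{\frac{\varepsilon_0}4\,C(x)+\frac{\|y-x\|^2}{2\sigma^2}\Big\}.$$

**Algorithm 2.** Sample $\tilde F$ by applying Lemma 3.5 to $H$ on $[-R,R]^\nu$, with $\eta=\varepsilon_0/4$.

In this case put $\alpha_h=\sigma L\ln(36JM/\beta)$. In both cases, let $\alpha=\max_h\alpha_h$, which depends only on the public parameters.

## 5 Analysis

### 5.1 Correctness

The main step shows that the density $e^{-H}$ concentrates around $F$ in every direction, with no loss in the dimension.

**Lemma 5.1.** *Let $Y$ have density proportional to $e^{-H}$ on $\mathbb R^\nu$. For every unit vector $u$ and every $t\ge0$,*
$$\Pr\big[|\langle u,Y-F\rangle|>t\sigma\big]\le7e^{-t}.$$

*Proof.* **The available directions.** Define
$$V=\{0\}\cup\Big\{\frac{\Phi(B)-\Phi(A_i)}{\rho(A_i,B)}\ :\ i\in[n],\ B\subseteq\mathcal U,\ B\ne A_i\Big\}.$$
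If $C(F+v)\le r$, then $v$ is a nonnegative combination of elements of $V$ with total weight at most $r$. Thus $v\in r\cdot\mathrm{conv}\,V$.

For each $j\ge1$, at most $n(|\mathcal U|+1)^{sj}\le e^{\Lambda j}$ pairs $(i,B)$ have $\rho(A_i,B)=j$. By Lemma 4.4(c), their vectors in $V$ have norm at most $\Delta/\sqrt j$. So, for a standard Gaussian $\xi$ and $t\ge2\sqrt\Lambda\ge2$,
$$\Pr\Big[\max_{v\in V}\langle\xi,v\rangle>t\Delta\Big]\le\sum_{j\ge1}e^{\Lambda j-t^2j/2}\le\sum_{j\ge1}e^{-t^2j/4}\le te^{-t^2/4}.$$
Integrating the tail gives
$$\mathbb E\max_{v\in V}\langle\xi,v\rangle\le\Delta\big(2\sqrt\Lambda+2/e\big)\le3\Delta\sqrt\Lambda\le\sigma\varepsilon_0/16.\tag{2}$$

**The mass of the envelope.** Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$, and put $a=\varepsilon_0/8$. Lemma 3.4 and (2) give
$$\int\max_{v\in r\cdot\mathrm{conv}V}\varphi(y-v)\,dy=\mathbb E\max_{v\in r\cdot\mathrm{conv}V}\exp\Big(\frac{\langle\xi,v\rangle}\sigma-\frac{\|v\|^2}{2\sigma^2}\Big)\le e^{ar/2}.$$
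Writing $e^{-aC}=\int_C^\infty ae^{-ar}\,dr$, we obtain
$$\int\max_ve^{-aC(F+v)}\varphi(y-v)\,dy\le\int_0^\infty ae^{-ar}e^{ar/2}\,dr=2.\tag{3}$$

**Concentration.** The density of $Y-F$ is proportional to
$$\psi(y)=\max_ve^{-2aC(F+v)}\varphi(y-v).$$
Taking $v=0$ shows that $\psi\ge\varphi$, so $\int\psi\ge1$. We also have
$$e^{\langle u,y\rangle/\sigma}\varphi(y-v)=e^{1/2+\langle u,v\rangle/\sigma}\,\varphi(y-\sigma u-v).$$
All vectors in $V$ have norm at most $\Delta$, so $\langle u,v\rangle/\sigma\le\Delta\,C(F+v)/\sigma\le a\,C(F+v)$. Substituting and applying (3) yields
$$\mathbb E\,e^{\langle u,Y-F\rangle/\sigma}\le\int e^{\langle u,y\rangle/\sigma}\psi(y)\,dy\le2\sqrt e.$$
Apply Markov's inequality to $u$ and $-u$, and note that $4\sqrt e<7$. ∎

**Lemma 5.2.** *With probability at least $1-\beta$, Algorithm 1 returns a table with error $2\alpha$. This error satisfies the bounds of Theorem 4.1.*

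*Proof.* Fix a phase and condition on the earlier output and on the order. We first show that, except with probability $\beta/(2J)$,
$$|\langle u_{q(P)},\tilde F-F\rangle|\le\alpha\qquad\text{for all }P\in\mathcal Q.\tag{4}$$
Recall that $\|u_q\|\le L$ and $|\mathcal Q|\le M$. For Gaussian noise, (4) follows from the Gaussian tail bound and a union bound.

For Algorithm 2, the entries of $F$ lie in $[-n,n]$. Lemma 5.1, applied to each coordinate, shows that $Y\in[-R,R]^\nu$ with probability at least $1/2$. Conditioning on the cube and sampling approximately therefore multiply probabilities by at most $2e^{1/4}$. Hence
$$\Pr\big[|\langle u_q,\tilde F-F\rangle|>t\sigma L\big]\le18e^{-t},$$
and a union bound gives (4).

With probability at least $1-\beta$, both (4) and the event of Lemma 4.2(b) hold in every phase. Lemmas 4.3 and 4.4(a) then give $\langle u_{q(P)},F\rangle=f_D(P)$ for every candidate. Every reported pattern thus occurs in $D$ and has error at most $\alpha$. In particular, Step 5 never stops the algorithm.

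It remains to show that every $P$ with $f_D(P)>2\alpha$ is reported. By (4), it suffices that $P$ is a candidate. This is immediate for $h=1$. For $h\ge2$, we have $|P|\le4h-2\le3(2h-2)$, so $P$ splits into at most three pieces from earlier phases. Each piece has frequency greater than $2\alpha$ and was reported by induction.

Finally, (1) gives $\Delta=O((d\ell)^{1/4}\log^{2.5}N)$. Moreover, $\Lambda=O(d\log^4N)$, $L=O(\log N)$ and $1/\varepsilon_0=O(\varepsilon^{-1}\log N)$. Substituting these into $\alpha_h$ proves the stated bounds. ∎

### 5.2 Privacy

**Lemma 5.3.** *For $d$ edits, Algorithm 1 is $\varepsilon$-DP when it uses Algorithm 2, and $(\varepsilon,\delta)$-DP when it uses Gaussian noise.*

*Proof.* The orders are independent of the data, so we may fix them. Also fix the output of the earlier phases. This fixes the candidates, the tries and $\Phi$.

On $d$-neighbors, only one set $A_i$ changes, and by Lemma 4.3 it moves by $\rho$-distance at most $1$. Lemma 4.4(c) shows that $F$ moves by at most $\Delta$. The Gaussian step is therefore $(\varepsilon_0,\delta/J)$-DP.

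For Algorithm 2, the triangle inequality shows that $C$ changes by at most $1$ everywhere on its common domain. So $H$ changes by at most $\varepsilon_0/4$, and the normalized density on the cube changes by a factor of at most $e^{\varepsilon_0/2}$. The sampler contributes a factor $e^{\varepsilon_0/4}$ for each of the two datasets. The step is therefore $\varepsilon_0$-DP.

Steps 4 and 5 are post-processing. Composition over the $J$ phases completes the proof. ∎

### 5.3 Performance

**Lemma 5.4.** *Algorithm 1 runs in the time stated in Theorem 4.1.*

*Proof.* There are polynomially many candidates and points. The random order is needed only on grams of the data and candidates, so a random permutation of those grams suffices. Only Algorithm 2 needs further justification.

The function $H$ is convex, being a partial minimum of a jointly convex function. The domain of $C$ lies in $[-n,n]^\nu$, so $H$ is $(2R\sqrt\nu/\sigma^2)$-Lipschitz on the cube. The product of this constant and the side length is polynomial in $n$ and $\nu$. By Lemma 3.5, it remains to evaluate $H$.

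For each user $i$, we construct an acyclic graph whose source-to-sink paths describe sets $B\subseteq\mathcal U$. Scan the sheets in turn, and scan the columns of each sheet in the order $a=m,\dots,1$. A state records:

- the current column;
- the largest second coordinate $b$ of a point of $B$ seen on this sheet, which is reset to $0$ on each new sheet;
- the number $r$ of disagreements with $A_i$ seen so far.

An edge leads from $(b,r)$ to $(b',r+j)$, with $b'\ge b$, if some subset of the next column results in height $b'$ and has $j$ disagreements. Such a subset must omit the cells above $b'$ and must contain cell $b'$ if $b'>b$. Its other cells are free. The feasible values of $j$ thus form an explicit interval. Each final state has an edge to the sink of cost $\lceil r/s\rceil$, and all other edges have cost zero.

The height $b'$ determines that column of $U_B$, and $\Phi(B)$ is a fixed linear function of $U_B$. We can therefore label edges by vectors so that each path has total label $\Phi(B)$ and total cost $\rho(A_i,B)$, for every set $B$ it describes. Each set is described by a path, and each path describes a set.

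Unit flows in an acyclic graph are exactly mixtures of paths. Hence $H(y)$ is the value of a convex quadratic program over $n$ unit flows. This program has polynomial size and rational data, and can be solved exactly in polynomial time [KTK79]. ∎

Lemmas 5.2–5.4 prove Theorem 4.1.

### 5.4 Two Consequences

The first consequence concerns the original, whole-string privacy guarantee. An LZ77 parsing divides a string into phrases, each of which is a single letter or has an earlier occurrence.

**Corollary 5.5.** *Let $1\le z\le\ell$. There are polynomial-time algorithms, private for whole-string replacement on all datasets, with the following guarantee. If every string has an LZ77 parsing with at most $z$ phrases, then with probability $1-\beta$ the error is $\tilde O(z/\varepsilon)$ under $\varepsilon$-DP and $\tilde O(\sqrt z/\varepsilon)$ under $(\varepsilon,\delta)$-DP.*

*Proof.* First truncate each string to its longest prefix that has such a parsing.

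Consider a context, viewed as a string of length $8h$. If it contains no padding, its leftmost occurrence covers the last position of a phrase. If it contains padding, it covers the first or last position of the string. So every context in $\mathrm{Ctx}(S)$ has an occurrence covering one of $z+1$ fixed positions.

Being an anchor is determined by the context, and any $8h$ consecutive positions contain at most $8\lambda$ anchors (Appendix A). Thus $|\mathrm{Ctx}(S)|\le8\lambda(z+1)$.

Run Algorithm 1 with $K=8\lambda\gamma^2(z+1)$ and $s=2K$. The conclusions of Lemma 4.3 now hold for arbitrary pairs of strings. Both $\Delta^2$ and $\Lambda$ are $\tilde O(z)$, and the rest of the analysis is unchanged. ∎

Strings of length $z$ have at most $z$ phrases, so Theorem 6.1 with $\ell=d=z$ gives matching lower bounds.

**Corollary 5.6.** *There is a polynomial-time algorithm, $\varepsilon$-DP for $d$ edits, that outputs a $(\tau^\top,0)$-IE set with probability $1-\beta$, where $\tau^\top=\tilde O(d/\varepsilon)$.*

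*Proof.* Replace $\Phi(B)_{c,I,I'}$ by the number of points of $B$ in the box $\{c\}\times I\times I'$. The resulting sum $F$ has $\ell_1$-sensitivity at most $sL^2$. Add Laplace noise of scale $sL^2/\varepsilon_0$. Then (4) holds with the same probability for some $\alpha=\tilde O(d/\varepsilon)$.

Now $\langle u_{q(P)},F\rangle$ counts the points, over all users, that dominate $q(P)$. On the event of Lemma 4.2(b), this is at least $f_D(P)$, and it is zero when $f_D(P)=0$. The induction in Lemma 5.2 shows that all patterns of frequency above $2\alpha$ are reported, and that no absent pattern is. ∎

## 6 Lower Bound

The construction hides a row of a Hadamard matrix behind one letter. It combines a reconstruction attack with a packing or fingerprinting argument.

**Theorem 6.1.** *Let $c=1/3200$. Suppose $|\Sigma|\ge2$, $\ell$ is sufficiently large, $1\le d\le\ell$, $\varepsilon\le c$, and $\sqrt{d\ell}/\varepsilon\le\tau^\bot\le n/2$. Let $\mathcal M$ output a $(\tau^\top,\tau^\bot)$-IE set with probability at least $3/4$ on every dataset, and put $\Gamma=\tau^\top-\tau^\bot$.*

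1. *If $\mathcal M$ is $\varepsilon$-DP for $d$ edits, then $\Gamma=\Omega\big(d^{3/4}\ell^{1/4}/(\varepsilon\log\ell)\big)$.*
2. *If $\mathcal M$ is $(\varepsilon,\delta)$-DP for $d$ edits with $\delta\le c/n$, then $\Gamma=\Omega\big((d\ell)^{1/4}/(\varepsilon\sqrt{\log\ell})\big)$.*

*Proof.* Put $b=2\lceil\log\ell\rceil+5$, $\ell'=\ell/(4b)$ and $g=\min\{d,\lfloor\ell'\rfloor\}$. Let $k$ be the largest power of two with $gk^2\le\ell'$. Set $t=2\lfloor cg/\varepsilon\rfloor$ in Case 1 and $t=2\lfloor c\sqrt g/\varepsilon\rfloor$ in Case 2. Then $t\ge2$ and $2kt\le\sqrt{d\ell}/\varepsilon$.

**The strings.** For $a\in[g]$, let $W_a$ be a word of $2k-1$ symbols, with all symbols distinct within and across these words. For $q\in[k]$, let $P_{a,q}=W_a[q\,..\,q+k-1]$. Each $P_{a,q}$ contains the middle symbol of $W_a$.

Given $x\in\{\pm1\}^g$ and $\eta\in\{\pm1\}^k$, form $S(x,\eta)$ by writing the following words, each followed by a separator $\#$:

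- every $W_a$, with its middle symbol *muted* if $x_a=-1$;
- every $P_{a,q}$ with $\eta_q=-1$.

Then $P_{a,q}$ occurs in $S(x,\eta)$ if and only if $x_a=1$ or $\eta_q=-1$.

There are at most $\ell$ unmuted symbols. Encode the one with binary index $i_1\cdots i_{\lceil\log\ell\rceil}$ as $110\,i_10\,i_20\cdots i_{\lceil\log\ell\rceil}0\,00$. To mute it, flip the penultimate bit. The string $11$ appears only at the start of a codeword, so encoding preserves occurrences. The encoded length is at most $bg(k^2+3k)\le\ell$, and changing $x$ takes at most $g\le d$ substitutions.

**The dataset.** Let $G\in\{\pm1\}^{k\times k}$ satisfy $G^{\mathsf T}G=kI$, and let $G_j$ be its $j$-th column. Take $k$ groups, each consisting of $t$ rows in $\{\pm1\}^g$. A row $x$ in group $j$ is represented by two users, holding $S(x,G_j)$ and $S(-x,-G_j)$. Together they contribute $(3+x_aG_{qj})/2$ to the frequency of $P_{a,q}$.

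Add $\lfloor\tau^\bot\rfloor-3kt/2$ users who hold all the patterns $P_{a,q}$, and give the remaining users the string $0$. The assumptions on $\tau^\bot$ make this possible. Let $Z_{a,j}$ be the sum of the $a$-th coordinates in group $j$, and let $w_a=GZ_a$. Then
$$f_D(P_{a,q})=\lfloor\tau^\bot\rfloor+w_{a,q}/2.$$

Set $y_{a,q}=1$ if $\mathcal M$ outputs $P_{a,q}$, and $y_{a,q}=-1$ otherwise. Define $Y_a=G^{\mathsf T}y_a/\sqrt k$. We always have $\|Y\|^2=gk$ and $|Y_{a,j}|\le\sqrt k$.

**Accuracy forces correlation.** In both cases below, the $Z_{a,j}$ are independent and symmetric, with $|Z_{a,j}|\le t$ and $\mathbb EZ_{a,j}^2\ge t^2/3$. Khintchine's inequality gives
$$\mathbb E|w_{a,q}|\ge\frac{\mathbb E\|Z_a\|}{\sqrt3}\ge\frac{\mathbb E\|Z_a\|^2}{\sqrt3\,t\sqrt k}\ge\frac{t\sqrt k}6.$$
When $\mathcal M$ succeeds, $y_{a,q}=-1$ if $w_{a,q}\le0$, and $y_{a,q}=1$ if $w_{a,q}\ge2(\Gamma+1)$. Thus $y_{a,q}w_{a,q}\ge|w_{a,q}|-4(\Gamma+1)$ on success. On failure, the product is at least $-|w_{a,q}|$.

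The success probability is at least $3/4$ on each input, and $\langle Y_a,Z_a\rangle=\langle y_a,w_a\rangle/\sqrt k$. Therefore
$$\frac{\mathbb E\langle Y,Z\rangle}{gk}\ge\frac t{12}-\frac{4(\Gamma+1)}{\sqrt k}.\tag{5}$$
We show that privacy bounds the left side by $t/20$.

**Case 1.** Give all rows of group $j$ the same uniformly random value, independently across groups. Then $Z=t\zeta$ with $\zeta$ uniform in $\{\pm1\}^{gk}$.

If $\mathcal M$ were instead run with all rows fixed to the all-ones vector, $Y$ would be independent of $\zeta$. We would then have $\mathbb Ee^{\langle Y,\zeta\rangle/20}\le e^{gk/800}$. That dataset is at most $2kt$ neighboring steps from the real one. Group privacy and Jensen's inequality give
$$\mathbb E\langle Y,\zeta\rangle\le20\big(2\varepsilon kt+gk/800\big)\le gk/20.$$

**Case 2.** Draw each $\mu_{a,j}$ independently and uniformly from $[-1,1]$. Draw the $a$-th coordinates in group $j$ independently with mean $\mu_{a,j}$.

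Given the rows, the posterior mean of $\mu_{a,j}$ is $Z_{a,j}/(t+2)$. Since $Y$ depends on $\mu$ only through the rows,
$$\mathbb E\langle Y,Z\rangle=\frac{t+2}2\,\mathbb E\langle Y,Z-t\mu\rangle=\frac{t+2}2\sum_{\text{rows }x}\mathbb E\,T_x,\tag{6}$$
where $T_x=\sum_aY_{a,j}(x_a-\mu_{a,j})$ for a row $x$ in group $j$.

Define $T_x'$ in the same way, but compute $Y$ after replacing this row in the input by a fresh sample. Then $\mathbb ET_x'=0$ and $\mathbb E(T_x')^2\le v_j$, where $v_j=\mathbb E\sum_aY_{a,j}^2$. Both $T_x$ and $T'_x$ are bounded in absolute value by $2g\sqrt k$.

Replacing a row changes two users, so the two outputs satisfy the privacy inequality with parameters $(2\varepsilon,4\delta)$. Applying it to positive and negative parts gives
$$\mathbb ET_x\le\mathbb ET_x'+(e^{2\varepsilon}-1)\,\mathbb E|T_x'|+16\delta g\sqrt k\le4\varepsilon\sqrt{v_j}+16\delta g\sqrt k.$$
Since $\sum_jv_j=gk$, we have $\sum_j\sqrt{v_j}\le k\sqrt g$. Using $(t+2)/2\le t$ and $t\sqrt k\le n$ in (6),
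$$\frac{\mathbb E\langle Y,Z\rangle}{gk}\le t\Big(\frac{4\varepsilon t}{\sqrt g}+16\delta t\sqrt k\Big)\le24ct\le\frac t{20}.$$

**Conclusion.** In both cases, (5) gives $\Gamma+1\ge t\sqrt k/120$. We have $k\ge\frac12\sqrt{\ell'/g}$, $g=\Omega(d/\log\ell)$ and $\ell'=\Omega(\ell/\log\ell)$. Also, $t=\Omega(g/\varepsilon)$ in Case 1 and $t=\Omega(\sqrt g/\varepsilon)$ in Case 2. Substitution proves the theorem, with the additive $1$ absorbed for large $\ell$. ∎

## 7 Conclusion

Hiding $d$ edits while publishing the number of users who hold each substring costs error $\tilde\Theta(d^{3/4}\ell^{1/4}/\varepsilon)$ under pure privacy and $\tilde\Theta((d\ell)^{1/4}/\varepsilon)$ under approximate privacy. Even a single letter has a polynomial price, though a much smaller one than a whole string.

Two questions remain. The first is whether these errors can be attained in near-linear time, as [GHW26] achieve for whole strings. The second concerns intermediate thresholds. Under pure privacy, the gap $\tau^\top-\tau^\bot$ can be $\tilde O(d/\varepsilon)$ at $\tau^\bot=0$, and we have determined it for $\sqrt{d\ell}/\varepsilon\le\tau^\bot\le n/2$. We do not know its exact growth in between.

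## Appendix A: Deferred Proof from Section 4.2

*Proof of Lemma 4.2.*

**(a)** Any $h$ consecutive positions contain at most $\lambda$ anchors, as we see by applying the definition to the last anchor among them. This gives $|\mathrm{Ctx}(S)|\le\lambda\lceil\ell/h\rceil\le2\lambda\ell/h$.

Whether $i$ is a pre-anchor is determined by the padded fragment $S[i-2h\,..\,i+2h-1]$. Hence whether $i$ is an anchor is determined by its context.

After one edit, any context lying wholly to one side of the edit appears in both strings. In each string, the other contexts belong to at most $8h$ consecutive positions, and hence to at most $8\lambda$ anchors. The symmetric difference therefore has size at most $16\lambda$.

**(b)** Let $I$ be the set of gram positions in $[i-h+1,i]$. We bound the extremal occurrences of each gram in $I$, and then the number of distinct selected grams.

Fix a gram $Z$ with smallest period $p$. Call an occurrence at $j$ *first* if $Z$ does not occur at $j-p$. Any two occurrences are at some distance $x\ge p$. If $x\le h-p$, Lemma 3.2 gives $p\mid x$. The two occurrences also overlap in at least $p$ letters, so their union has period $p$, and the later one is not first.

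First occurrences are thus at least $\max\{p,h-p+1\}>h/2$ apart. Any $h$ consecutive positions contain at most two of them. By symmetry, the same holds for occurrences with no occurrence $p$ positions later. Every other extremal occurrence lies exactly $p$ positions after a first one. So $Z$ has at most six extremal occurrences in $I$.

Now let $j\in I$ be selected. Its witnessing window has $h\ge|I|$ positions, so it contains an endpoint of $I$. The gram at $j$ is therefore a running minimum when $I$ is scanned from that endpoint.

Let $X$ be the number of distinct running minima in one such scan. Under a random order, the $r$-th distinct gram encountered is a new minimum with probability $1/r$, and these events are independent. Consequently,
$$\mathbb E\,2^X\le\prod_{r=1}^h(1+1/r)=h+1\le2\ell,\qquad\text{so}\qquad \Pr[X>\lambda/12]\le\frac\beta{4Jn\ell}.$$
There are at most $2n\ell$ scans. With probability at least $1-\beta/(2J)$, every $I$ contains at most $6\cdot2\cdot\lambda/12=\lambda$ pre-anchors.

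**(c)** Let $Z$ be the smallest gram of $P$, with smallest period $p$. Extend its leftmost occurrence to a maximal fragment $E$ of $P$ with period $p$. Shifting that occurrence by multiples of $p$ within $E$ gives a chain of occurrences of $Z$.

If $E$ is a proper prefix of $P$, start $P^{\rightarrow}$ at the last member of the chain. Otherwise, start it at the first member.

Consider the leftmost occurrence of $P$ in $S$, and let $i$ be the position of the split. Since $P$ has at least $h$ gram positions and $Z$ is its smallest gram, $i$ is selected. To show that $i$ is extremal, we distinguish three cases.

- *$E$ is not a prefix of $P$.* The letter just before $E$ breaks the period and lies in $[i-p,i-1]$. An occurrence of $Z$ at $i-p$ would give $S[i-p\,..\,i+h-1]$ period $p$, a contradiction.
- *$E$ is a proper prefix of $P$.* Symmetrically, the letter just after $E$ rules out an occurrence of $Z$ at $i+p$.
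- *$E=P$.* The occurrence of $P$ starts in $[i-p+1,i]$. If $Z$ occurred at both $i-p$ and $i-2p$, the period would extend at least $p$ letters to the left of $P$. Then $P$ would occur $p$ positions earlier, a contradiction. ∎

## Appendix B: Related Work

**Protecting Positions in Strings.** Fichtenberger, Henzinger and Upadhyay [FHU23] count patterns of bounded length while protecting one position of a stream. Steiner [Ste24] uses the same protection for approximate matching of a given pattern. Andersson et al. [ACHS26] study continual counting on edit-neighboring streams. These works do not treat the number of users holding each substring.

**Distinct Counting.** The closest precedents for our exponent concern streams. Ghazi et al. [GKMN23] prove lower bounds using dormant items that one event can activate. Jain et al. [JKRSS23] prove a $T^{1/4}$ event-level lower bound for distinct elements in turnstile streams of length $T$. They also analyze Gaussian tree noise through the number of times an item's presence changes. Our gadget and our corner count adapt these ideas to substrings.

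The proof of Theorem 6.1 also draws on Hadamard reconstruction [DY08], packing [HT10], the composition of reconstruction with fingerprinting [BUV14], and the fingerprinting lemma [BSU17].

**String Indexing and Geometry.** Our anchors are a variant of minimizers [SWA03], with periodicity handled in the spirit of synchronizing sets [KK19]. Splitting a pattern to obtain a planar query goes back to [KU96], and pairs of heavy paths appear in [GGN13]. Decomposing each color's union of quadrants is standard in colored range counting [KRSV08].

**Envelope Mechanisms.** Discounting other datasets by their distance underlies private extension [BCSZ18] and inverse sensitivity [AD20]. The $K$-norm mechanism [HT10] relates pure privacy to the convex hull of possible changes. Fitzsimons [Fit26] applies a distance-discounted envelope to multiplicative-weights transcripts, obtaining an information-theoretic mechanism for statistical queries.

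Algorithm 2 uses the same envelope principle. Its analysis through the Wills functional depends only on the changes available to the actual input, and its convex relaxation makes it efficient.
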